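\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\BR}{BR}

\title{Pure Nash equilibria in four-strategy quantum extensions of the Prisoner's Dilemma: a proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\k{a}ckiewicz, Gorczyca-Goraj, Grzanka, Nowakowska and Szopa classified the pure Nash equilibria in the five classes of permissible four-strategy quantum extensions of the Prisoner's Dilemma. We give a short proof of this classification. Once the payoff matrices are written in terms of two monotone functions, best replies can be read off their columns. The resulting conditions are necessary and sufficient for every Prisoner's Dilemma and all values of the strategy parameters, and they correct one parameter range in the original statement. They also give the largest mean payoff at a pure equilibrium of these extensions. It is always below the reward for mutual cooperation, and it equals $5/2$ for the standard payoffs $5,3,1,0$.
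\end{abstract}

\section{Introduction}

Quantum game theory asks how the solutions of a game change when the players act on a shared quantum system. In the Eisert--Wilkens--Lewenstein (EWL) scheme \cite{EWL}, each player applies a unitary operator to one qubit of an entangled pair, and a measurement selects an outcome of a classical $2\times2$ game. The Nash equilibria (NE) depend on which operators are allowed. For the whole group $\mathsf{SU}(2)$ they were classified by Landsburg \cite{Landsburg}. A finite set of operators produces an ordinary, larger bimatrix game, a point of view stressed by van Enk and Pike \cite{EnkPike}.

The usual test case is the Prisoner's Dilemma (PD), whose only classical equilibrium is worse for both players than mutual cooperation. Fr\k{a}ckiewicz and Szopa \cite{three} studied finite extensions that do not depend, up to isomorphism, on the order of the rows and columns of the classical game. Such extensions are called permissible. With two added operators they form five classes $A,\dots,E$, found by Fr\k{a}ckiewicz, Gorczyca-Goraj and Szopa \cite{four}. The pure NE of these classes for an arbitrary PD were determined in \cite{source}, and software for analysing extended games followed in \cite{QEGS}. The proof in \cite{source} is the only one we know. It takes nineteen propositions and proceeds largely profile by profile, solving systems of linear and quadratic inequalities in three parameters.

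Our aim is to prove the whole classification without solving these systems. We use two functions. The first is the payoff of the classical PD in mixed strategies, which falls as a player cooperates more and rises as the opponent does. Its monotonicity settles the classes $D$ and $E$ and most of $C$. The second is an increasing affine map $g$. Every column of a class $A$ matrix consists of two pairs of the form $\{x,g(x)\}$, so its maximum is found by taking the larger $x$ and comparing it with the fixed point of $g$. The many parameter regions listed for this class in \cite{source} thus reduce to conditions on a single number. We also correct one of these regions (Remark~\ref{rem:compare}), and extend the optimal equilibrium payoff $5/2$, found in \cite{source} for the standard PD, to a formula for every PD (Corollary~\ref{cor:payoff}).

Several elementary ingredients are already in \cite{source}: the normalisation of payoffs, the symmetry of the extensions, the exclusion of the first strategy, the relation between $A_1$ and $A_2$, the factorisation \eqref{eq:ba}, and the fact that $B$ is a special case of $C$. We verify them where they are needed and assume no result of that paper. All comparisons refer to its arXiv version of November 2024.

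Section 2 fixes the notation and introduces the two functions. Section 3 lists the extensions and their common properties. Section 4 treats the five classes in turn, and its Propositions \ref{prop:A}--\ref{prop:E} together form the classification. Section 5 concludes.

\section{Preliminaries}

A bimatrix game is \emph{symmetric} if it has the form $(M,M^T)$, where $M$ is the payoff matrix of the first player. Throughout, NE means Nash equilibrium in pure strategies.

\begin{definition}
In a symmetric game $(M,M^T)$, the set $\BR(j)$ of \emph{best replies} to a strategy $j$ consists of the rows in which column $j$ of $M$ attains its maximum. A profile $(i,j)$ is a NE if $i\in\BR(j)$ and $j\in\BR(i)$.
\end{definition}

The PD is the symmetric game with $M=\left(\begin{smallmatrix}R&S\\T&P\end{smallmatrix}\right)$, where $T>R>P>S$ and $2R>T+S$. Strategy 1 is cooperation and strategy 2 is defection. Each payoff in the extensions below is a convex combination of $R,S,T,P$ with weights independent of these numbers. The increasing affine map $x\mapsto(x-S)/(T-S)$ therefore commutes with forming an extension and preserves best replies. So it is enough to consider
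\begin{equation}\label{eq:PD}
\Gamma=\begin{pmatrix}(r,r)&(0,1)\\(1,0)&(p,p)\end{pmatrix},\qquad 0<p<r<1,\quad r>\tfrac12 .
\end{equation}

We write $x'=1-x$. For $x,y\in[0,1]$ put
\begin{equation}\label{eq:fg}
f(x,y)=rxy+x'y+px'y',\qquad g(x)=rx+px',\qquad z=\frac{p}{1+p-r}\in(0,1).
\end{equation}
Thus $f(x,y)$ is the payoff of a player who cooperates with probability $x$ against an opponent who independently cooperates with probability $y$. The number $g(x)$ is the payoff when both cooperate with probability $x$ and both defect otherwise.

\begin{lemma}\label{lem:mono}
The function $f$ is strictly decreasing in $x$ and strictly increasing in $y$. The function $g$ is strictly increasing, and $g(x)-x$ has the same sign as $z-x$.
\end{lemma}

\begin{proof}
We have $\partial_xf=-(1-r)y-py'<0$ and $\partial_yf=rx+(1-p)x'>0$. The slope of $g$ is $r-p>0$, and $g(x)-x=(1+p-r)(z-x)$.
\end{proof}

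\begin{example}
The \emph{standard PD} has $(T,R,P,S)=(5,3,1,0)$, so that $r=\frac35$, $p=\frac15$ and $z=\frac13$. Its payoffs are five times those of \eqref{eq:PD}.
\end{example}

\section{Permissible four-strategy quantum extensions}

Let $\Gamma_1$, $\Gamma_2$ and $\Gamma_3$ be obtained from $\Gamma$ by exchanging its rows, its columns, and both, respectively. The five classes of \cite{four}, in the form studied in \cite{source}, consist of the following eight bimatrices. We take these formulas as the definition of the games.
\begin{gather*}
A_1=\begin{pmatrix}\Gamma&a\Gamma+a'\Gamma_3\\ a\Gamma+a'\Gamma_3&b\Gamma+b'\Gamma_3\end{pmatrix},\qquad
A_2=\begin{pmatrix}\Gamma&a\Gamma_2+a'\Gamma_1\\ a\Gamma_1+a'\Gamma_2&b\Gamma_3+b'\Gamma\end{pmatrix},\\[3pt]
B=\begin{pmatrix}\Gamma&H(\frac12)\\ H(\frac12)&H(\frac12)\end{pmatrix},\qquad
C=\begin{pmatrix}\Gamma&H(t)\\ H(t)&F(t',t')\end{pmatrix},\\[3pt]
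D_1=\begin{pmatrix}\Gamma&t\Gamma+t'\Gamma_2\\ t\Gamma+t'\Gamma_1&F(t,t)\end{pmatrix},\qquad
D_2=\begin{pmatrix}\Gamma&t\Gamma_3+t'\Gamma_1\\ t\Gamma_3+t'\Gamma_2&F(t,t)\end{pmatrix},\\[3pt]
E_1=\begin{pmatrix}\Gamma&t\Gamma+t'\Gamma_1\\ t\Gamma+t'\Gamma_2&F(t,t)\end{pmatrix},\qquad
E_2=\begin{pmatrix}\Gamma&t\Gamma_3+t'\Gamma_2\\ t\Gamma_3+t'\Gamma_1&F(t,t)\end{pmatrix}.
\end{gather*}
Here $a\in[0,1]$, $b=(1-2a)^2$, $t\in(0,1)$, and
\[
H(t)=\tfrac{t}{2}(\Gamma+\Gamma_3)+\tfrac{t'}{2}(\Gamma_1+\Gamma_2),\qquad
F(x,y)=xy\,\Gamma+x'y\,\Gamma_1+xy'\,\Gamma_2+x'y'\,\Gamma_3 .
\]
Strategies 3 and 4 are the added unitary operators. In terms of their angles, $a=\cos^2\alpha_i$ for $A_i$, and $t=\cos^2(\theta_1/2)$. A superscript $1$ will denote the first player's matrix. By the definition of $f$,
\begin{equation}\label{eq:F}
F(x,y)^1=\begin{pmatrix}f(x,y)&f(x,y')\\ f(x',y)&f(x',y')\end{pmatrix}.
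\end{equation}

\begin{proposition}\label{prop:sym}
All eight games are symmetric. Exchanging the labels $3$ and $4$ for both players turns $A_1(a)$ into $A_2(a)$, $C(t)$ into $C(t')$, $D_k(t)$ into $D_k(t')$ for $k=1,2$, and $E_1(t)$ into $E_2(t')$.
\end{proposition}

\begin{proof}
Transposing a bimatrix and exchanging the two payoffs in each cell fixes $\Gamma$ and $\Gamma_3$ and interchanges $\Gamma_1$ and $\Gamma_2$. In an extension it also exchanges the off-diagonal blocks, so it fixes each of the eight games.

The relabelling acts by $\Gamma\leftrightarrow\Gamma_2$, $\Gamma_1\leftrightarrow\Gamma_3$ on the upper right block, by $\Gamma\leftrightarrow\Gamma_1$, $\Gamma_2\leftrightarrow\Gamma_3$ on the lower left block, and by $\Gamma\leftrightarrow\Gamma_3$, $\Gamma_1\leftrightarrow\Gamma_2$ on the lower right block. This gives the stated games.
\end{proof}

Nothing is lost by assuming $0<t<1$, because the endpoints belong to class $A$ (limits between classes are discussed in \cite{four}). At $t=1$ we have $C=A_1(\frac12)$, $D_1=E_1=A_1(1)$ and $D_2=E_2=A_1(0)$, and the relabelling reduces $t=0$ to $t=1$.

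\begin{proposition}\label{prop:one}
Strategy $1$ occurs in no NE of any of the eight games.
\end{proposition}

\begin{proof}
For $a=1$ all four blocks of $A_1$ equal $\Gamma$, so strategy 2 strictly dominates strategy 1. By relabelling, the same holds in $A_2(1)$.

In every other case the lower left block puts weight less than one on each of $\Gamma$ and $\Gamma_1$. The largest payoff, $1$, occupies a different cell in each of $\Gamma^1,\Gamma_1^1,\Gamma_2^1,\Gamma_3^1$, and it lies in the first column only for the first two. Hence $M_{11},M_{31},M_{41}<1=M_{21}$, that is, $\BR(1)=\{2\}$. But $1\notin\BR(2)$, since $M_{12}=0<p=M_{22}$.
\end{proof}

\section{Nash equilibria of the extended Prisoner's Dilemma}

In this section $p$ and $r$ are arbitrary subject to \eqref{eq:PD}. By Proposition~\ref{prop:one}, we need only look for equilibria among the strategies $2,3,4$.

\subsection{The $A$ class}

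The first player's matrix of $A_1$ is
\begin{equation}\label{eq:A}
A_1^1=\begin{pmatrix}
g(1)&0&g(a)&a'\\
1&g(0)&a&g(a')\\
g(a)&a'&g(b)&b'\\
a&g(a')&b&g(b')
\end{pmatrix}.
\end{equation}

\begin{proposition}\label{prop:A}
For $a=1$ the NE of $A_1$ are $(2,2)$, $(2,4)$, $(4,2)$ and $(4,4)$. For $0\le a<1$ each profile below is a NE exactly under the stated condition, and there are no other NE:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l@{\qquad}l}
(2,3),\ (3,2):&\max\{\frac14,z\}\le a\le 1-z,\\
(2,4),\ (4,2):&1-z\le a\le\frac14,\\
(3,3):&\frac12(1-\sqrt z)\le a\le\frac14,\\
(3,4),\ (4,3):&a=\frac14\ \text{ and }\ z\le\frac14,\\
(4,4):&a\ge\frac14\ \text{ and }\ |2a-1|\ge\sqrt{1-z}.
\end{array}
\]
The NE of $A_2$ are obtained by exchanging the labels $3$ and $4$.
\end{proposition}

\begin{proof}
For $a=1$, strategies 3 and 4 are copies of cooperation and defection, which gives the first claim.

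Let $a<1$. Each column of \eqref{eq:A} consists of two pairs $\{x,g(x)\}$, one in rows $1,2$ and one in rows $3,4$. By Lemma~\ref{lem:mono}, $\max\{x,g(x)\}$ is strictly increasing in $x$. So an entry is maximal in its column exactly when
\begin{itemize}
\item[(i)] its argument $x$ is at least the argument of the other pair, and
\item[(ii)] it is maximal in its own pair, which means $x\ge z$ for the entry $x$, and $x\le z$ for the entry $g(x)$.
\end{itemize}
In column 2, condition (i) selects the lower pair, since $a'>0$. In columns 3 and 4 it depends only on the sign of $1-4a$, since
\begin{equation}\label{eq:ba}
b-a=a'-b'=(1-a)(1-4a).
\end{equation}
The conditions for $i\in\BR(j)$ are therefore
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
 &j=2&j=3&j=4\\ \hline
i=2&\text{never}&a\ge\frac14,\ \ a\ge z&a\le\frac14,\ \ a'\le z\\
i=3&a'\ge z&a\le\frac14,\ \ b\le z&a\ge\frac14,\ \ b'\ge z\\
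i=4&a'\le z&a\le\frac14,\ \ b\ge z&a\ge\frac14,\ \ b'\le z
\end{array}
\]
A profile $(i,j)$ is a NE exactly when the conditions in cells $(i,j)$ and $(j,i)$ both hold. Substituting $b=(1-2a)^2$, which equals $\frac14$ at $a=\frac14$, gives the list. The claim about $A_2$ follows from Proposition~\ref{prop:sym}.
\end{proof}

\begin{remark}\label{rem:compare}
The case distinctions of \cite[Propositions 3--9]{source} are recovered from $1-z=\frac{1-r}{1+p-r}$ and
\[
z\le\tfrac14\iff r\le1-3p,\qquad z\le\tfrac12\iff r\le1-p,\qquad z\ge\tfrac34\iff r\ge1-\tfrac p3 .
\]
There is one discrepancy. For $r>1-\frac p3$, Proposition 6 and Table 1 of \cite{source} list $(2,4)$ as a NE for all $a\in[1-z,1]$. The correct set is $[1-z,\frac14]\cup\{1\}$; the missing restriction does appear in the proof given there. For instance, if $r=\frac9{10}$, $p=\frac35$ and $a=\frac12$, then $1-z=\frac17$, but the last column of \eqref{eq:A} is $(\frac12,\frac34,1,\frac9{10})^T$, so $2\notin\BR(4)$. Where Table 1 of \cite{source} differs from Propositions 7 and 9 of that paper, our result agrees with the propositions.
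\end{remark}

\begin{example}
For the standard PD, the profiles $(2,3)$ and $(3,2)$ are NE of $A_1$ for $\frac13\le a\le\frac23$, with payoffs $5a$ and $5-5a$. The profile $(3,3)$ is a NE for $\frac{3-\sqrt3}{6}\le a\le\frac14$, and $(4,4)$ for $\frac{3+\sqrt6}{6}\le a\le1$. Further NE occur only at $a=1$.
\end{example}

\subsection{The $B$ class}

Every entry of $B^1$ outside the block $\Gamma^1$ equals $m=\frac14(1+p+r)$.

\begin{proposition}\label{prop:B}
In the game $B$, the four profiles in $\{3,4\}^2$ are always NE. The profile $(2,2)$ is a NE if and only if $3p\ge1+r$. The profiles $(2,3)$, $(3,2)$, $(2,4)$, $(4,2)$ are NE if and only if $3p\le1+r$. There are no other NE.
\end{proposition}

\begin{proof}
Columns 3 and 4 are constant, so every strategy is a best reply to 3 and to 4. Column 2 is $(0,p,m,m)^T$, and $4(p-m)=3p-1-r$.
\end{proof}

\begin{example}
For the standard PD the game $B$ has eight NE, each paying $\frac94$ to both players.
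\end{example}

\subsection{The $C$ class}

By \eqref{eq:F},
\begin{equation}\label{eq:C}
C^1=\begin{pmatrix}
r&0&v&u\\
1&p&u&v\\
v&u&f(t',t')&f(t',t)\\
u&v&f(t,t')&f(t,t)
\end{pmatrix},\qquad
\begin{aligned}
2u&=t+t'(p+r)=f(0,t)+f(1,t'),\\
2v&=t'+t(p+r)=f(0,t')+f(1,t).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:C}
For $t=\frac12$ the game $C$ coincides with $B$. For all other $t\in(0,1)$ each profile below is a NE exactly under the stated condition, and there are no other NE:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l@{\qquad}l}
(2,2):&r-p\le t(p+r-1)\le2p-1,\\
(2,3),\ (3,2):&t>\frac12\ \text{ and }\ p+r\le1,\\
(2,4),\ (4,2):&t<\frac12\ \text{ and }\ p+r\le1.
\end{array}
\]
\end{proposition}

\begin{proof}
The first claim holds because $F(\frac12,\frac12)=H(\frac12)$. The condition for $(2,2)$ restates $p\ge u$ and $p\ge v$. For the other profiles we may assume $t>\frac12$, by Proposition~\ref{prop:sym}.

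Since $f$ is affine in its first argument, $2f(\frac12,t)=f(0,t)+f(1,t)$. Comparing this with \eqref{eq:C} and using Lemma~\ref{lem:mono}, we get
\[
f(t',t)>f(\tfrac12,t)>\max\{u,\,v,\,f(t,t)\}.
\]
Thus $\BR(4)=\{3\}$. Next, $r>p$ and $t>t'$ give
\begin{equation}\label{eq:mean}
f(t',t')=tt'+(t')^2r+t^2p<tt'+\bigl((t')^2+t^2\bigr)\frac{p+r}{2}=t'u+tv\le\max\{u,v\}.
\end{equation}
As $f(t,t')<f(t',t')$, it follows that $\BR(3)\subseteq\{1,2\}$.

These two facts exclude $(3,3)$ and every profile containing 4, leaving $(2,3)$ and $(3,2)$. We have $2\in\BR(3)$ exactly when $u\ge v$. Since $2(u-v)=(t-t')(1-p-r)$, this means $p+r\le1$. In that case also $u\ge\frac{p+r}2>p$, so $3\in\BR(2)$.
\end{proof}

\begin{example}
For the standard PD and $t>\frac12$, the only NE of $C$ are $(2,3)$ and $(3,2)$. Each pays $\frac{4+t}2$ to both players.
\end{example}

\subsection{The $D$ class}

The upper right and lower left blocks are $F(1,t)$ and $F(t,1)$ in $D_1$, and $F(0,t')$ and $F(t',0)$ in $D_2$. With $(x_1,x_2,x_3,x_4)=(1,0,t,t')$, formula \eqref{eq:F} gives
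\[
D_1^1=\bigl(f(x_i,x_j)\bigr)_{i,j=1}^4,\qquad
D_2^1=\begin{pmatrix}
f(1,1)&f(1,0)&f(0,t')&f(0,t)\\
f(0,1)&f(0,0)&f(1,t')&f(1,t)\\
f(t',0)&f(t',1)&f(t,t)&f(t,t')\\
f(t,0)&f(t,1)&f(t',t)&f(t',t')
\end{pmatrix}.
\]
So $D_1$ only adds two classical mixed strategies to the PD. It is well known that the EWL scheme contains such strategies \cite{EW}.

\begin{proposition}\label{prop:D}
Let $0<t<1$. The only NE of $D_1$ is $(2,2)$, and $D_2$ has no NE.
\end{proposition}

\begin{proof}
All comparisons come from Lemma~\ref{lem:mono}. In $D_1$, strategy 2 is strictly dominant, because $x_2<x_i$ for $i\ne2$.

In $D_2$ we may assume $t\ge t'$, by Proposition~\ref{prop:sym}. Then $f(0,t)$ is the unique maximum of column 4. So $\BR(4)=\{1\}$, and strategy 4 occurs in no NE. In column 3, row 2 is worse than row 1. Row 3 is worse than row 4 if $t>t'$, and worse than row 1 if $t=t'$. So $\BR(3)\subseteq\{1,4\}$, and strategy 3 occurs in no NE either. Finally, $(2,2)$ is not a NE, because $f(t,1)>f(1,1)=r>p=f(0,0)$.
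\end{proof}

\subsection{The $E$ class}

The game $E_1$ is $D_1$ with its off-diagonal blocks exchanged, so
\[
E_1^1=\begin{pmatrix}
f(1,1)&f(1,0)&f(t,1)&f(t,0)\\
f(0,1)&f(0,0)&f(t',1)&f(t',0)\\
f(1,t)&f(1,t')&f(t,t)&f(t,t')\\
f(0,t)&f(0,t')&f(t',t)&f(t',t')
\end{pmatrix}.
\]

\begin{proposition}\label{prop:E}
Let $0<t<1$. The game $E_1$ has the unique NE $(4,4)$ if $t\ge\frac12$, and no NE otherwise. The game $E_2$ has the unique NE $(3,3)$ if $t\le\frac12$, and no NE otherwise.
\end{proposition}

\begin{proof}
In each column, rows $3,4$ differ from rows $1,2$ only in the second argument of $f$. Lemma~\ref{lem:mono} therefore gives
\[
\BR(2)=\{4\},\qquad\BR(3)\subseteq\{1,2\},\qquad\BR(4)\subseteq\{3,4\}.
\]
The only possible pair of mutual best replies is $(4,4)$. It is a NE exactly when $f(t',t')\ge f(t,t')$, that is, when $t'\le t$. Proposition~\ref{prop:sym} transfers the result to $E_2$.
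\end{proof}

\begin{example}
For the standard PD and $t\ge\frac12$, the NE of $E_1$ pays $3-t-t^2\le\frac94$ to both players.
\end{example}

\subsection{Equilibrium payoffs}

The classification is now complete. It also shows how close an equilibrium can come to mutual cooperation.

\begin{corollary}\label{cor:payoff}
Fix a PD \eqref{eq:PD}. Over all eight extensions, all values of $a$ and $t$, and all pure NE, the largest mean of the two players' payoffs is $\max\{\frac12,z\}$. This value is less than $r$, and it is attained in $A_1$ with equal payoffs.
\end{corollary}

\begin{proof}
By relabelling, we may leave out $A_2$ and $E_2$. In $A_1$ the profiles $(2,3)$, $(3,2)$, $(3,4)$, $(4,3)$ have mean payoff $\frac12$. At any other NE both players receive $g(x)$ for some $x\le z$, by condition (ii) in the proof of Proposition~\ref{prop:A} (for $a=1$ we have $x=0$). This payoff is at most $g(z)=z$.

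At a NE of $B$, $C$, $D_1$ or $E_1$ both players receive $p$, $m$, $u$, $v$, or $f(t',t')$ with $t>\frac12$; note that $f(\frac12,\frac12)=m$. The numbers $m,u,v$ are convex combinations of $\frac12$ and $g(\frac12)=\frac{p+r}2>p$. Together with \eqref{eq:mean}, this bounds all five payoffs by $\max\{\frac12,g(\frac12)\}$. By Lemma~\ref{lem:mono}, $g(\frac12)\le\frac12$ if $z\le\frac12$, and $g(\frac12)<g(z)=z$ otherwise. This proves the upper bound.

If $z\le\frac12$, then $(2,3)$ is a NE of $A_1(\frac12)$ with payoffs $(\frac12,\frac12)$. If $z>\frac12$, take $a=\frac12(1+\sqrt{1-z})$. Then $b'=z$, and $(4,4)$ is a NE of $A_1$ with payoffs $(z,z)$. Finally, $\frac12<r$ and $z=g(z)<g(1)=r$.
\end{proof}

\begin{example}
For the standard PD the maximum is $5\max\{\frac12,\frac13\}=\frac52$, the value found in \cite{source}. It lies strictly between the classical equilibrium payoff $1$ and the cooperative payoff $3$.
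\end{example}

\section{Conclusions}

The pure equilibria of the permissible four-strategy extensions of the PD are governed by order properties of the classical game. In class $A$ the payoffs $p$ and $r$ matter only through the fixed point $z$ of $g$. In classes $D$ and $E$ the proofs use only the monotonicity of $f$ and the inequality $r>p$, which explains why the equilibria are the same for every PD. Class $C$ needs one additional averaging inequality, and class $B$ is its midpoint.

For every PD, the mean payoff at a pure equilibrium of these extensions stays below the reward for mutual cooperation, and its maximum is reached in class $A$. We have not considered equilibria in mixed strategies, which \cite{source} proposes as a subject for further study.

\end{document}
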